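# A short stability proof for online inverse reinforcement learning with limited data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Self, Mahmud, Hareland and Kamalapurkar on online inverse reinforcement learning. The theorem asserts that the weight estimation error is uniformly ultimately bounded when the history stack is uniformly of full rank. As in the original proof, the stored actions are taken to be bounded, and an example shows that this condition cannot be dropped. The theorem follows from one least-squares identity, applied with the origin as the reference point. The regressor, the Bellman residual and the model error do not have to be estimated, and no dwell time is needed. When the stored model errors are ultimately bounded and the queried states lie in a compact set, the same identity, applied at the ideal weights, gives an explicit bound on the asymptotic error.

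## I. Introduction

Inverse reinforcement learning (IRL) explains the behavior of a demonstrator by recovering the reward function that it optimizes [1]. This paper concerns the online method of [2], which fits a feedback controller to one observed trajectory, queries it at new states, and passes the resulting pairs to a recursive estimator of the reward. The main result, [2, Theorem 2], is uniform ultimate boundedness of the weight estimation error under a rank condition.

Earlier online methods, such as [3] and [4], use batch least squares. The recursive law is analyzed in [5] and [2] in four steps:

1. The gain matrix is bounded on both sides, by appeal to [8].
2. The regressor is bounded above.
3. The residual at the ideal weights is expanded and bounded term by term.
4. A Lyapunov inequality is propagated across purges of the history stack using a dwell time.

For linear systems and a different update law, [6] replaces the last step by theorems on input-to-state stability. To my recollection, the journal treatment [7] also argues through input-to-state stability, although I could not consult its text. Applied to the Lyapunov inequality of [2], that route still requires the first three steps.

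The contribution of this paper is a proof that replaces all four steps by one lemma. The lemma bounds the distance from a least-squares estimate to *any* fixed point in terms of the residual at that point, with no upper bound on the regressor. The key idea is to choose the origin as that point. The residual there involves only a known reward weight and the stored actions, so the theorem follows at once when those actions are bounded. Choosing the ideal weights instead gives the quantitative conclusion of [2], under its assumptions on the model estimate and the data.

The ingredients of the lemma are classical, and no novelty is claimed for them. The closed form of the gain and the associated quadratic function appear in [8], [9], and completing the square in its derivative is a standard device. Discrete-time convergence results are given in [10], [11], and discrete-time ultimate bounds for bounded regressors in [12]. None of these results is invoked below.

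Section II fixes notation and Section III states the problem. Section IV proves the lemma and applies it to the controller estimate. Section V proves the main theorem. Section VI shows that a condition on the stored actions is needed, and Section VII concludes.

## II. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. Vertical concatenation is written $[a;b]$, and $\succeq$ is the semidefinite order. Gradients of scalar functions are rows. For a function $g(x,u)$, the matrix $\mathcal Jg:=[g,\ \nabla_ug]$ lists its value and its control derivatives. All upper limits are taken as $t\to\infty$.

An error $E$ is *uniformly ultimately bounded* if there is a $b>0$ with the following property. For each $a>0$ there is a $T$, independent of the initial time $T_0$, such that $\|E(T_0)\|\le a$ implies $\|E(t)\|\le b$ for all $t\ge T_0+T$. Adaptation gains and initial gain matrices are fixed design constants.

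## III. Problem Formulation

The setting is that of [2]. An agent with state $x\in\mathbb R^n$, control $u\in\mathbb R^m$ and continuously differentiable dynamics $\dot x=f(x,u)$ minimizes
$$\int_{T_0}^\infty \big(Q(x)+u^TRu\big)\,\mathrm dt. \tag{1}$$

**Assumption 1.** The function $Q$ is continuous, and $R=\operatorname{diag}(r_1,\dots,r_m)$ is positive definite. The entry $r_1$ is known, which fixes the scale of the reward.

**Assumption 2.** The function $f$ is affine in $u$, and
$$f=f^o+\theta^T\sigma+\epsilon, \tag{2}$$
where $f^o(x,u)$ and $\sigma(x,u)$ are known and continuously differentiable, $\theta$ is an unknown constant matrix, and $\epsilon$ is the approximation error.

**Assumption 3.** A continuous estimate $\hat\theta(t)$ is available, and $\tilde\theta:=\theta-\hat\theta$ satisfies $\limsup\|\tilde\theta\|\le\overline\theta_\infty<\infty$.

In [2], a Lyapunov function is postulated for the parameter estimator in order to supply this ultimate bound. Here the bound is used only in Corollary 1.

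As in [2], the observed and queried states lie in a compact set $\chi$, and the optimal value function $V^*$ is continuously differentiable and satisfies the Hamilton–Jacobi–Bellman equation there. That is, the Hamiltonian has minimum zero over $u$, attained at the agent's feedback
$$u^*(x)=-\tfrac12R^{-1}(\nabla_uf)^T(\nabla_xV^*)^T.$$
The Hamiltonian is quadratic in $u$ with leading part $u^TRu$. Hence, for all $x\in\chi$ and $u\in\mathbb R^m$,
$$\nabla_xV^*f+Q+u^TRu=(u-u^*)^TR(u-u^*). \tag{3}$$

Using known continuously differentiable features, write
$$V^*=W_V^{*T}\sigma_V+\epsilon_V,\qquad Q=W_Q^{*T}\sigma_Q+\epsilon_Q.$$
The vector to be estimated is $W^*:=[W_V^*;W_Q^*;r_2;\dots;r_m]$.

Data are kept in history stacks whose contents are piecewise continuous in time. No lower bound is placed on the time between changes.

## IV. Optimal Controller Estimation

This section shows that the controller estimator of [2] produces bounded actions when its own stack is uniformly of full rank.

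### A. Estimator Formulation

With known continuously differentiable features $\sigma_u$, write
$$u^*(x)=-W_u^{*T}\sigma_u(x)+\epsilon_u(x). \tag{4}$$
Let $\overline\sigma_u$ and $\overline\epsilon_u$ be the maxima of $\|\sigma_u\|$ and $\|\epsilon_u\|$ on $\chi$.

The stack $\mathcal H^u$ holds $M$ observed pairs $(\xi_j,u^*(\xi_j))$. Let $\Sigma_\sigma$ and $\Sigma_u$ have rows $\sigma_u(\xi_j)^T$ and $u^*(\xi_j)^T$, respectively. The update law is
$$\dot{\hat W}_u=-\alpha_u\Gamma_u\Sigma_\sigma^T(\Sigma_\sigma\hat W_u+\Sigma_u),\qquad
\dot\Gamma_u=\beta_u\Gamma_u-\alpha_u\Gamma_u\Sigma_\sigma^T\Sigma_\sigma\Gamma_u, \tag{5}$$
with $\alpha_u,\beta_u>0$ and $\Gamma_u(T_0)\succ0$. The weight error is $\tilde W_u:=W_u^*-\hat W_u$, and the estimated controller is
$$\hat u(t,x):=-\hat W_u(t)^T\sigma_u(x). \tag{6}$$
The minus sign, which (4) requires, is missing from the query formula in [2].

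### B. Analysis

The following lemma covers both estimators in this paper.

**Lemma 1.** *Let $\alpha,\beta,k>0$, and let $\Phi$ and $Y$ be piecewise continuous matrix functions on $[T_0,\infty)$ with $\Phi^T\Phi\succeq kI$. Then the solution of*
$$\dot{\hat Z}=-\alpha\Gamma\Phi^T(\Phi\hat Z+Y),\qquad
\dot\Gamma=\beta\Gamma-\alpha\Gamma\Phi^T\Phi\Gamma,\qquad \Gamma(T_0)=\Gamma_0\succ0, \tag{7}$$
*exists for all $t\ge T_0$. For every constant $Z$, the error $E:=Z-\hat Z$ and the residual $d:=\Phi Z+Y$ satisfy*
$$\|E(t)\|\le c\,e^{-\beta(t-T_0)/2}\|E(T_0)\|+\frac1{\sqrt k}\sup_{[T_0,t]}\|d\|, \tag{8}$$
$$\limsup\|E\|\le\frac1{\sqrt k}\limsup\|d\|, \tag{9}$$
*where $c$ depends only on $\alpha,\beta,k$ and $\Gamma_0$.*

*Proof.* Set
$$w(t):=\alpha e^{\beta(t-T_0)},\qquad \Pi(t):=\Gamma_0^{-1}+\int_{T_0}^tw\,\Phi^T\Phi\,\mathrm ds\succ0. \tag{10}$$
Differentiation shows that $(w/\alpha)\Pi^{-1}$ solves the initial value problem for $\Gamma$, so it equals $\Gamma$. The equation for $\hat Z$ is then linear, and its solution is global.

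In terms of $E$, that equation reads $\Pi\dot E=w\Phi^T(d-\Phi E)$. Therefore, between jumps of the data,
$$\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\operatorname{tr}(E^T\Pi E)
&=w\|\Phi E\|^2+2w\operatorname{tr}\big((\Phi E)^T(d-\Phi E)\big)\\
&=w\|d\|^2-w\|d-\Phi E\|^2\ \le\ w\|d\|^2 .
\end{aligned} \tag{11}$$
Both $E$ and $\Pi$ are continuous across jumps, so (11) can be integrated from $T_0$ to $t$. Let $\underline p$ and $\overline p$ be the smallest and largest eigenvalues of $\Gamma_0^{-1}$. Bounding $\Pi$ below by means of (10) gives
$$\|E(t)\|^2\le\frac{\overline p\,\|E(T_0)\|^2+\int_{T_0}^tw\|d\|^2\,\mathrm ds}{\underline p+k\int_{T_0}^tw\,\mathrm ds}. \tag{12}$$

The denominator is at least $k\int_{T_0}^t w\,\mathrm ds$, and also at least $\min\{\underline p,\alpha k/\beta\}\,e^{\beta(t-T_0)}$. This yields (8) with $c^2=\overline p/\min\{\underline p,\alpha k/\beta\}$.

For any fixed $\tau$, the numerator is at most a constant plus $\sup_{s\ge\tau}\|d(s)\|^2\int_{T_0}^tw\,\mathrm ds$. The denominator diverges, so letting $t\to\infty$ and then $\tau\to\infty$ yields (9). ∎

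The stack $\mathcal H^u$ is *uniformly of full rank* if $\Sigma_\sigma^T\Sigma_\sigma\succeq\underline kI$ at all times, for some $\underline k>0$. The next statement contains [2, Theorem 1].

**Theorem 1.** *Let $\mathcal H^u$ be uniformly of full rank. Then $\tilde W_u$ is uniformly ultimately bounded, $\hat u$ is bounded on $[T_0,\infty)\times\chi$, and*
$$\limsup\ \max_{x\in\chi}\|u^*(x)-\hat u(t,x)\|\le\overline u_\infty:=\Big(1+\overline\sigma_u\sqrt{M/\underline k}\Big)\overline\epsilon_u. \tag{13}$$

*Proof.* Apply Lemma 1 to (5) with $Z=W_u^*$. By (4), the rows of $d$ are $\epsilon_u(\xi_j)^T$, so $\|d\|\le\sqrt M\,\overline\epsilon_u$. The claims follow from (8), (9) and $u^*-\hat u=\epsilon_u-\tilde W_u^T\sigma_u$. ∎

By (8), one bound on $\hat u$ serves for all $T_0$ and all $\tilde W_u(T_0)$ in a given bounded set.

## V. Inverse Reinforcement Learning

This section writes the reward estimator of [2] in the form (7) and applies Lemma 1 at two reference points.

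### A. Utilizing Queried Data

For candidate weights $W=[W_V;W_Q;W_{R2};\dots;W_{Rm}]$ and a model parameter $\vartheta$, the inverse Bellman error is
$$\delta(W;x,u,\vartheta):=W_V^T\nabla_x\sigma_V\,(f^o+\vartheta^T\sigma)+W_Q^T\sigma_Q+r_1u_1^2+\sum_{j=2}^mW_{Rj}u_j^2. \tag{14}$$

At time $t$, the stack $\mathcal H^{IRL}$ holds $N$ records $(x_i,\hat u_i,\hat\theta(t_i))$, where $x_i\in\chi$, $t_i\in[T_0,t]$ and $\hat u_i=\hat u(t_i,x_i)$. The dependence of the records on $t$ is suppressed.

Each record supplies the Bellman equation $\delta=0$ and the $m$ stationarity equations $\nabla_u\delta=0$, all affine in $W$. The matrices $\hat\Sigma$ and $\hat\Sigma_{u1}$ of [2] are their coefficients: the $i$th block of $\hat\Sigma W+\hat\Sigma_{u1}$ is $(\mathcal J\delta)^T$ evaluated at the $i$th record. Setting $W=0$ shows that the $i$th block of $\hat\Sigma_{u1}$ is
$$\big[r_1\hat u_{1i}^2;\ 2r_1\hat u_{1i};\ 0_{m-1}\big], \tag{15}$$
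where $\hat u_{1i}$ is the first entry of $\hat u_i$.

The update law is
$$\dot{\hat W}=-\alpha\Gamma\hat\Sigma^T(\hat\Sigma\hat W+\hat\Sigma_{u1}),\qquad
\dot\Gamma=\beta\Gamma-\alpha\Gamma\hat\Sigma^T\hat\Sigma\Gamma, \tag{16}$$
with $\alpha,\beta>0$ and $\Gamma(T_0)\succ0$. The weight error is $\tilde W:=W^*-\hat W$.

### B. Analysis

The stack $\mathcal H^{IRL}$ is *uniformly of full rank* if $\hat\Sigma^T\hat\Sigma\succeq\underline\sigma I$ at all times, for some $\underline\sigma>0$.

The statement of [2, Theorem 2] displays only this hypothesis. Its proof also takes the stored actions to be bounded, by placing them in a compact set in [2, Remark 1] and by using the bound from [2, Theorem 1]. That condition is made explicit here.

**Theorem 2.** *Let $\mathcal H^{IRL}$ be uniformly of full rank, and let the stored actions satisfy $\|\hat u_i\|\le\overline u$ at all times. (By Theorem 1, such a $\overline u$ exists if $\mathcal H^u$ is uniformly of full rank.) Then $\tilde W$ is uniformly ultimately bounded.*

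*Proof.* Apply Lemma 1 to (16) with $Z=0$. Then $E=-\hat W$ and $d=\hat\Sigma_{u1}$, and (15) gives $\|d\|\le\sqrt N\,r_1\overline u(\overline u+2)$. By (8) and the triangle inequality,
$$\|\tilde W(t)\|\le c\,e^{-\beta(t-T_0)/2}\big(\|\tilde W(T_0)\|+\|W^*\|\big)+\|W^*\|+\sqrt{N/\underline\sigma}\;r_1\overline u(\overline u+2). \tag{17}$$
The first term tends to zero as $t-T_0\to\infty$, uniformly over bounded initial errors. The other terms are constant. ∎

The radius in (17) does not shrink as the estimates improve, whereas the proof in [2] ends with one that does. To obtain such a radius, put $\overline r:=\max_jr_j$, $\tilde u_i:=u^*(x_i)-\hat u_i$, and
$$v:=W_V^{*T}\nabla_x\sigma_V,\qquad \eta:=v\,\epsilon+\nabla_x\epsilon_V\,f+\epsilon_Q.$$
The function $\eta$ collects the approximation errors. The functions $v$, $\mathcal J\sigma$ and $\mathcal J\eta$ are continuous.

**Theorem 3.** *In addition to the hypotheses of Theorem 2, suppose that*
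$$\limsup\max_i\|\tilde u_i\|\le e_u,\qquad \limsup\max_i\|\tilde\theta(t_i)\|\le e_\theta$$
*for finite $e_u$ and $e_\theta$. Let $c_\theta$ and $\overline\eta$ be the maxima of $\|v\|\|\mathcal J\sigma\|$ and $\|\mathcal J\eta\|$ on the compact set $\hat\chi:=\{(x,u):x\in\chi,\ \|u-u^*(x)\|\le e_u\}$. Then*
$$\limsup\|\tilde W\|\le\sqrt{N/\underline\sigma}\,\Big(\overline r\,e_u(e_u+2)+c_\theta e_\theta+\overline\eta\Big). \tag{18}$$

*Proof.* Apply Lemma 1 to (16) with $Z=W^*$, so that $E=\tilde W$ and the residual is $\Delta:=\hat\Sigma W^*+\hat\Sigma_{u1}$. Substituting the expansions of $f$, $V^*$ and $Q$ into (3) gives
$$\delta(W^*;x,u,\vartheta)=(u-u^*)^TR(u-u^*)-v\,(\theta-\vartheta)^T\sigma-\eta. \tag{19}$$
This holds for all $u$, so $\mathcal J$ can be applied to both sides. The $i$th block of $\Delta$ therefore has norm at most
$$\overline r\,\|\tilde u_i\|\big(\|\tilde u_i\|+2\big)+\|v\|\,\|\mathcal J\sigma\|\,\|\tilde\theta(t_i)\|+\|\mathcal J\eta\|,$$
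with the functions evaluated at $(x_i,\hat u_i)$.

The distance from these points to $\hat\chi$ tends to zero. By continuity, the upper limit of each block norm is at most the bracket in (18). There are $N$ blocks, and (9) completes the proof. ∎

Purging serves only to identify $e_u$ and $e_\theta$.

**Corollary 1.** *Let both stacks be uniformly of full rank, let Assumption 3 hold, and suppose that old records are eventually purged, in the sense that $\min_it_i\to\infty$. Then (18) holds with $e_u=\overline u_\infty$ and $e_\theta=\overline\theta_\infty$, for all initial weight estimates. If, moreover, $\overline\theta_\infty=0$ and $\epsilon,\epsilon_V,\epsilon_Q,\epsilon_u$ vanish identically, then $\hat W(t)\to W^*$.*

*Proof.* Since $\min_it_i\to\infty$, the bounds in (13) and Assumption 3 pass to the stored records, and Theorem 3 applies. In the last case, $e_u=e_\theta=\overline\eta=0$. ∎

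**Remark 1.** The shorter argument loses nothing against the radius $\rho=2(\overline\Gamma\,\overline D/C)^{1/2}$ that [2] obtains at the purging instants. That radius is built from gain bounds $\underline\Gamma I\preceq\Gamma\preceq\overline\Gamma I$ and from asymptotic bounds $S$ on $\|\hat\Sigma\|$ and $\overline d$ on $\|\Delta\|$, taken from equations (42), (44) and (46) of [2]. Equations (52) and (56) of [2] have the form
$$C=\frac{\underline\Gamma\kappa}{4},\qquad \overline D=\frac{\alpha^2(2a^2+b^2)}{\kappa},\qquad\text{where } \kappa=\alpha\underline\sigma+\frac{\beta}{\overline\Gamma},\quad a+b=S\overline d.$$

Take any valid bounds of this kind, and let $\mu:=\max\{\underline\sigma,\beta/(\alpha\overline\Gamma)\}$. From (10), $\Pi=(w/\alpha)\Gamma^{-1}$ and $w(t)\ge\beta\int_{T_0}^tw\,\mathrm ds$, it follows that
$$\Pi(t)\succeq\mu\Big(\int_{T_0}^tw\,\mathrm ds\Big)I.$$
Combined with (11), this gives $\limsup\|\tilde W\|^2\le\overline d^2/\mu$. Combined with (10), it gives $\mu\le S^2$. Since $\kappa\le2\alpha\mu$ and $2a^2+b^2\ge(a+b)^2/2$,
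$$\rho^2\ge\frac{8\alpha^2S^2\overline d^2}{\kappa^2}\ge\frac{2\overline d^2}{\mu}.$$
Thus $\limsup\|\tilde W\|\le\rho/\sqrt2$, where the upper limit is over all times.

## VI. Example

This example shows that Theorem 2 fails if the condition on the stored actions is deleted, even for an exact model and a bounded trajectory.

Let $\dot x=u$, $Q=x^2$, $R=1$, $T_0=0$ and $x(0)=1$. Then $V^*=x^2$, $u^*=-x$ and $x(t)=e^{-t}$. Take $\chi=[-1,1]$, $f^o=u$, $\hat\theta=\theta=0$ and $\sigma_V=\sigma_Q=\sigma_u=x^2$. Use $\alpha=\beta=\alpha_u=1$ and $\beta_u=4$, with identity initial gains and zero initial estimates.

The formula $\Gamma=(w/\alpha)\Pi^{-1}$ requires no rank condition. It turns (7) into $\frac{\mathrm d}{\mathrm dt}(\Pi\hat Z)=-w\Phi^TY$, so both estimators can be solved exactly.

Let $\mathcal H^u$ hold only the current sample. Then $\Sigma_\sigma=e^{-2t}$ and $\Sigma_u=-e^{-t}$, so
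$$\hat W_u(t)=g(t):=\frac{e^t-1}{1+t}\to\infty.$$

Let $\mathcal H^{IRL}$ hold the current queries at $x=1$ and $x=-1$, both of which return the action $-g$. Then
$$\hat\Sigma=\begin{bmatrix}-2g&1\\2&0\\2g&1\\-2&0\end{bmatrix},\qquad
\hat\Sigma_{u1}=\begin{bmatrix}g^2\\-2g\\g^2\\-2g\end{bmatrix}.$$
This stack is uniformly of full rank, because $\hat\Sigma^T\hat\Sigma=\operatorname{diag}(8g^2+8,\,2)\succeq2I$. However, $\hat\Sigma^T\hat\Sigma_{u1}=[0;2g^2]$, and hence
$$\hat W_Q(t)=-\frac{2\int_0^te^sg(s)^2\,\mathrm ds}{2e^t-1}\to-\infty.$$

## VII. Conclusion

For a uniformly full-rank history stack with bounded actions, uniform ultimate boundedness of the IRL weight error follows from one least-squares identity evaluated at the origin. The same identity handles the controller estimator and, when the stored model errors are ultimately bounded, gives the accuracy bound (18). The proof requires no upper bound on the regressor, no dwell time and no external stability theorem.
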